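\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vs}{v_{\rm sum}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\cum}{cum}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof that Two-Layer Networks Learn\\ from Cluster-Structured Features}
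\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many input coordinates are noisy copies of a few hidden bits, the cost of learning should not grow with the number of copies. Cornacchia and Massouli\'e made this precise for layerwise SGD on a two-layer network, with a sample bound that is polylogarithmic in the input dimension. We give a short and elementary proof of their main theorem. We show that the whole training run converges to a least-squares iteration on the latent cube, and we analyze that limit by Lagrange interpolation and Cramer's rule. The argument needs no Hermite expansion, Carbery--Wright inequality, matrix concentration, or convergence theorem for SGD. It also removes the logarithmic factors in the dimension and weakens the condition on the activation. Finally, it identifies the relation that ties the two learning rates together, which corrects a scale factor in the original statement.
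\end{abstract}

\section{Introduction}
Much of the theory of feature learning treats inputs with independent coordinates, where each new coordinate makes the search for the relevant directions harder. Redundant measurements behave differently. If every coordinate reports on one of a few hidden factors, then a new coordinate brings signal as well as noise.

Cornacchia and Massouli\'e~\cite{CM26} introduced a model of this situation. The $d$ coordinates of the input fall into $N$ clusters, each cluster carries one latent bit, and the label is an arbitrary function of the $N$ bits. Their main theorem says that, for fixed $N$ and high signal-to-noise ratio, a two-layer network trained one layer at a time learns the label from $O(\log^2 d)$ samples.

Their proof follows the first-layer weights coordinate by coordinate and takes nine lemmas and two claims. It uses the Bernstein and Hanson--Wright inequalities, a Hermite expansion, the Carbery--Wright inequality~\cite{CW01}, a matrix Chernoff bound, and a convergence theorem for convex SGD.

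In this paper we follow the \emph{preactivations} instead of the weights. The width and the number of steps do not grow with $d$, so the trained output is a fixed polynomial in finitely many random scalars, and it suffices to find their limits. What is left is a question about polynomials in finitely many variables. The proof takes three lemmas and uses none of the tools just listed.

\section{Related Work}
\paragraph{The Clustered Feature Model.}
We know of no proof of the theorem other than the one in~\cite{CM26}. We keep its overall plan: each neuron learns a projection of the latent vector, the projection separates latent vectors, and separation yields output weights that represent the target. Three ingredients also come from that paper: the formula for the projection (its Lemma~1), the use of a nonzero Fourier coefficient to get separation (its Claim~1), and the reduction of the activation to shifted powers (its Claim~2). We prove everything that we use.

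\paragraph{Gradient Descent and Feature Learning.}
A single large step on the first layer, followed by a linear fit, was analyzed in~\cite{BES22,DLS22,DKL23}. The effect of correlated inputs was studied in~\cite{GMKZ20,MWSE23}. Closest to our method is the work of Abbe, Boix-Adser\`a and Misiakiewicz~\cite{ABM22} on sparse functions of uniform Boolean inputs. They pass to a dimension-free limit of SGD and reduce learnability to the nonvanishing of a polynomial. We borrow this strategy. It is much easier to carry out here, since the first layer moves only once and the width stays finite.

\paragraph{Interpolation with Generic Features.}
Proving that generic neurons have full rank by exhibiting a nonzero determinant is a standard device; see~\cite{MT23}. We combine it with Cramer's rule to bound the output weights. Our estimate for the last phase is the classical one for the Landweber iteration~\cite{EHN96}.

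\section{Summary of Results}
We prove the following statement, made precise in Theorem~\ref{thm:main}.

\begin{informaltheorem}
Fix the number of latent bits and the target, and assume identifiability and high signal-to-noise ratio. For large $d$, layerwise SGD with $O(\log(1/\epsilon))$ neurons reaches error $\delta$ with probability $1-3\epsilon$ in $O(\mathrm{polylog}(1/\epsilon)/\delta^2)$ steps. The number of samples does not depend on $d$.
\end{informaltheorem}

The data model, the hypotheses and the algorithm are those of~\cite{CM26}. Corollary~\ref{cor:CM} recovers their Theorem~1, with its width, batch size and number of steps.

One point in the original statement needs repair. For a fixed activation and a small initialization, its two learning rates do not fit together (Proposition~\ref{prop:rates}). Corollary~\ref{cor:CM} shows that either rate can be kept as stated if the other is adjusted. It also shows that both can be kept if the activation is multiplied by a scalar, which preserves the hypothesis on the activation.

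\section{Setting and Formal Result}
Throughout, $N$, the target $f:\{\pm1\}^N\to\bR$ and the activation $\sigma$ are fixed, and $d$ grows.

\paragraph{Data Model.}
\begin{definition}[Clustered features~\cite{CM26}]\label{def:data}
Let $C_1,\dots,C_N$ partition $[d]$. Let $s\sim\Unif\{\pm1\}^N$ and $\xi_1,\dots,\xi_d$ be independent, with sub-Gaussian norms $\|\xi_j\|_{\psi_2}\le\psi$ for a constant $\psi$. A sample $(x,y)$ is given by
\[
x_j=s_i\xi_j\quad (j\in C_i),\qquad y=f(s).
\]
\end{definition}
Write $m_j=\E\xi_j$, $v_i=\sum_{j\in C_i}m_j^2$, $v_{\min}=\min_iv_i$, $\vs=\sum_iv_i$, and $\mu=\frac1d\sum_j\Var(\xi_j)$.

\begin{ass}[Identifiability]\label{ass:data}
For a constant $c>0$, we have $v_{\min}\ge c\,\vs$ and $\vs\ge c\,d$.
\end{ass}

\paragraph{Architecture.}
The network is $\NN(x)=\sum_{h=1}^na_h\,\sigma(w_h^\top x+b_h)$. For $v\ge0$, put $S_v(t)=\E_{G\sim\cN(0,v)}[\sigma'(t+G)]$.

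\begin{ass}[Activation]\label{ass:act}
The function $\sigma$ is a polynomial of degree $P\ge2^N$, with leading coefficient $c_P$. For a constant $c_0>0$ and all $0\le k\le N$, we have $|S^{(k)}_{\mu+\vs/d}(0)|\ge c_0$.
\end{ass}

\begin{remark}
Apart from the degree bound, we use only this consequence, which does not involve the data:
\begin{equation}\label{eq:parity}
\text{for each }0\le k\le N,\ \sigma'\text{ contains a monomial }t^\ell\text{ with }\ell\ge k\text{ and }\ell-k\text{ even.}
\end{equation}
Indeed, if~\eqref{eq:parity} fails at $k$, then $\sigma^{(k+1)}$ is odd, so $S_v^{(k)}(0)=\E\,\sigma^{(k+1)}(G)=0$ for every $v$.
\end{remark}

\paragraph{Algorithm.}
We analyze Algorithm~1 of~\cite{CM26}. Each step uses the loss $\frac12(y-\NN(x))^2$, averaged over $B$ fresh samples.
\begin{enumerate}
\item Start from independent $w_h^0\sim\cN(0,I_d/d)$, with $a_h^0=\tau$ and $b_h=0$.
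\item Take $T_1=1$ gradient step on the $w_h$, with rate $\gamma_1$. Call the result $w_h^1$.
\item Draw independent $b_h\sim\Unif[-A,A]$. Take $T_2$ gradient steps on $a$, starting from $a^0$, with rate $\gamma_2$. Output the last iterate.
\end{enumerate}

\paragraph{Main Result.}
After the first step, the preactivations have size $\lambda:=\gamma_1\tau d$. We let the positive parameters $\tau,\gamma_1,A,\gamma_2$ depend on $d$ in any way such that
\begin{equation}\label{eq:scaling}
\lambda\to\infty,\qquad \tau\lambda^P\to0,\qquad A=\lambda,\qquad \gamma_2=\frac{\eta}{(c_P\lambda^P)^2},
\end{equation}
where $\eta>0$ is a constant.

\begin{theorem}\label{thm:main}
Let $\Var(f)=1$, and let Assumptions~\ref{ass:data} and~\ref{ass:act} hold. There is a constant $C=C(N,f,\sigma,c,\psi)$ with the following property. Let $\delta,\epsilon\in(0,1/4)$, and fix $n,\eta,T_2$ such that
\[
n\ge2^N\lceil\log_2(1/\epsilon)\rceil,\qquad
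\eta\le\frac1{Cn\,(\log(n/\epsilon))^{P^2}},\qquad
T_2\ge\frac{C}{\eta\delta^2}.
\]
Under~\eqref{eq:scaling} there exist $d_0,B_0$ such that, for all $d\ge d_0$ and $B\ge B_0$, with probability at least $1-3\epsilon$ the output of the algorithm satisfies
\[
\E_{x,y}\big(y-\NN(x)\big)^2\le\delta^2,\qquad\text{and hence}\qquad\E_{x,y}|y-\NN(x)|\le\delta .
\]
\end{theorem}

Theorem~1 of~\cite{CM26} leaves $\tau$ and $A$ to be chosen, and states the learning rates, up to constant factors, as
\[
\gamma_1^\circ=\vs^{-1/2},\qquad\gamma_2^\circ=v_{\min}^{-2P}\delta/2^N .
\]

\begin{corollary}[The main theorem of~\cite{CM26}]\label{cor:CM}
Take $n=2^N\lceil\log_2(1/\epsilon)\rceil$, $B=\Theta(N\log(d\log(1/\epsilon))^2d/\vs)$ and a suitable $T_2=\Theta(2^{2N}/\delta^2)$. For suitable $\tau\to0$ and $A$, the conclusion of Theorem~\ref{thm:main} holds for all large $d$ in each of these cases:
\begin{enumerate}
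\item[(a)] $\gamma_1=\gamma_1^\circ$, with a suitable $\gamma_2$;
\item[(b)] $\gamma_2=\gamma_2^\circ$, with a suitable $\gamma_1$;
\item[(c)] $\gamma_1=\gamma_1^\circ$ and $\gamma_2=\gamma_2^\circ$, with $\sigma$ multiplied by a suitable scalar $\Gamma_d\ge1$. The activation $\Gamma_d\sigma$ satisfies Assumption~\ref{ass:act} with the same $P$ and $c_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the largest $\eta$ and the smallest $T_2$ allowed by Theorem~\ref{thm:main}. Note that $v_{\min},\vs=\Theta(d)$ and $B\to\infty$.

For (a), set $\tau=(\log d)/\sqrt d$, so that $\lambda=\Theta(\log d)$, and define $A$ and $\gamma_2$ by~\eqref{eq:scaling}.

For (b), solve the last equation of~\eqref{eq:scaling} for $\lambda$, which is then of order $d$. Set $\tau=d^{-P-1}$, $\gamma_1=\lambda/(\tau d)$ and $A=\lambda$.

For (c), observe that replacing $(\sigma,\tau,\gamma_2)$ by $(\Gamma\sigma,\tau/\Gamma,\gamma_2/\Gamma^2)$ divides every iterate of $a$ by $\Gamma$ and changes neither the $w_h^1$ nor the function computed. Apply this to (a) with $\Gamma^2=\gamma_2/\gamma_2^\circ$, which tends to infinity.
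\end{proof}

\begin{remark}
As in the proof in~\cite{CM26}, the dimension is large in terms of $\delta$ and $\epsilon$, and the constant in $T_2$ depends on $N,f,\sigma,c,\psi$ and $\epsilon$. Our dependence on $\epsilon$ is polylogarithmic. Proposition~\ref{prop:eps} shows that such a factor cannot be avoided under~\eqref{eq:scaling}. We do not compute $C$, $d_0$ or $B_0$.
\end{remark}

\subsection{Proof Outline for Theorem~\ref{thm:main}}
The gradient step acts on a new input $x$ only through the inner products of $x$ with the training inputs. After division by $d$, these are close to weighted inner products of the latent vectors. So neuron $h$, suitably rescaled, computes in the limit
\[
\phi_h(s)=\big(u_{Z_h}(s)+\beta_h\big)^P .
\]
Here $Z_h\in\bR^N$ is standard Gaussian, $\beta_h$ is uniform on $[-1,1]$, and $u_z(s)$ is an explicit polynomial in $z$ (Lemma~\ref{lem:limit}).

By reading off one coefficient, we find a \emph{deterministic} $z$ for which $u_z$ separates the latent vectors that matter (Lemma~\ref{lem:sep}). Lagrange interpolation writes $f$ as a combination of features with this $z$. Cramer's rule then exchanges these features for $2^N$ random ones (Lemma~\ref{lem:cert}). This exchange also accounts for the fact that each neuron learns its own projection, whereas the certificate of~\cite{CM26} is written for one projection shared by all neurons.

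Finally, the second phase converges to gradient descent on a quadratic, whose residual is explicit. The full proof is in Appendix~\ref{app:proof}.

\section{Conclusion}
With finitely many latent bits, layerwise training on clustered features has a finite-dimensional limit, and the learning guarantee reduces to linear algebra in that limit. This also shows that the batch size need not grow with the dimension. Our constants come from compactness, so letting $N$ grow with $d$ would require quantitative versions of the three lemmas.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Limits.}
All limits are taken as $\min(d,B)\to\infty$, with $n,\eta,T_2$ fixed. We write $X\approx Y$ if $X$ and $Y$ stay bounded in every $L^p$, $p<\infty$, and $X-Y\to0$ in $L^2$. For vectors and matrices this is meant entrywise. We use two rules.
\begin{enumerate}
\item[(R1)] The relation $\approx$ is preserved by sums and products of a fixed number of terms. This follows from H\"older's inequality.
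\item[(R2)] Let $\zeta_1,\dots,\zeta_B$ be i.i.d.\ samples, independent of a random object $\cG$. If $X(\cG,\zeta_1)\approx Y(\cG,\zeta_1)$, then
\[
\frac1B\sum_{k=1}^BX(\cG,\zeta_k)\approx\E[Y(\cG,\zeta_1)\mid\cG].
\]
Indeed, the triangle inequality lets us replace $X$ by $Y$, and the average of the $Y$'s is within $O(B^{-1/2})$ of its conditional mean in $L^2$.
\end{enumerate}

\paragraph{Limiting features.}
Put $\rho_i=v_i/d$. By Assumption~\ref{ass:data} and the sub-Gaussian bound, $(\rho,\mu)$ stays in a compact box $\cB=[c^2,C_\psi]^N\times[0,C_\psi]$. For $s,t\in\{\pm1\}^N$, $z\in\bR^N$ and $\beta\in\bR$, define $\langle s,t\rangle_\rho=\sum_i\rho_is_it_i$ and
\[
u_z(s)=\E_{s'}\Big[f(s')\,\langle s',s\rangle_\rho\;S_\mu\Big(\sum_i\sqrt{\rho_i}\,z_is_i'\Big)\Big],
\qquad
\phi_{(z,\beta)}(s)=\big(u_z(s)+\beta\big)^P,
\]
where $s'$ is uniform on the cube. To neuron $h$ we attach $\omega_h=(Z_h,\beta_h)$, where
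\[
Z_{h,i}=\rho_i^{-1/2}\sum_{j\in C_i}m_jw^0_{h,j},\qquad\beta_h=b_h/\lambda .
\]
For every $d$, the $\omega_h$ are i.i.d.\ with law $\cN(0,I_N)\otimes\Unif[-1,1]$.

\subsection{First layer's training}

\begin{lemma}[Preactivations]\label{lem:limit}
Let $x$ be a fresh input with latent vector $s$. Then $(w_h^1)^\top x/\lambda\approx u_{Z_h}(s)$ for each $h$.
\end{lemma}

\begin{proof}
Write $w=w_h^0$ and $Z=Z_h$. Let $\NN_0$ be the initial network, and let $(x^k,y^k)_{k\le B}$ be the first batch, with latent vectors $s^k$. The gradient step gives the identity
\begin{equation}\label{eq:step}
\frac{(w_h^1)^\top x}{\lambda}=\frac{w^\top x}{\lambda}+\frac1B\sum_{k=1}^B\big(y^k-\NN_0(x^k)\big)\,\sigma'(w^\top x^k)\,\frac{(x^k)^\top x}{d}.
\end{equation}
By the triangle inequality, $\|x\|_2^2/d$ and $(x^k)^\top x/d$ are bounded in every $L^p$. So are $w^\top x$ and $w^\top x^k$, since $w^\top x\sim\cN(0,\|x\|_2^2/d)$ given $x$. As~\eqref{eq:scaling} gives $\lambda\to\infty$ and $\tau\to0$, we get $w^\top x/\lambda\approx0$ and $\NN_0(x^k)\approx0$.

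Given $s^k$ and $s$, the quantity $(x^k)^\top x/d$ is an average of $d$ independent terms. Its mean is $\langle s^k,s\rangle_\rho$ and its variance is $O(1/d)$, so $(x^k)^\top x/d\approx\langle s^k,s\rangle_\rho$. Apply (R1), and then (R2) with $\cG=(w_1^0,\dots,w_n^0,x,s)$. For an independent input $x'$ with latent vector $s'$, we obtain
\begin{equation}\label{eq:mean}
\frac{(w_h^1)^\top x}{\lambda}\approx\E_{s'}\Big[f(s')\,\langle s',s\rangle_\rho\;\E[\sigma'(w^\top x')\mid w,s']\Big].
\end{equation}

Now fix $s'$ and write
\[
w^\top x'=\sum_i\sqrt{\rho_i}\,Z_is_i'+G,\qquad G=\sum_i\sum_{j\in C_i}s_i'w_j(\xi_j'-m_j).
\]
We treat $G$ as in the cumulant proof of the central limit theorem. Given $w$, it is centered, and its cumulant of order $\ell\ge2$ is $\sum_j(\pm w_j)^\ell\cum_\ell(\xi_j)$. For $\ell=2$ this has mean $\mu$ and variance $O(1/d)$. For every $\ell\ge 2$ its $L^p$ norm is $O(d^{1-\ell/2})$. Hence each conditional cumulant of $G$ is $\approx$ the corresponding cumulant of $\cN(0,\mu)$. Moments are polynomials in cumulants and $\sigma'$ is a polynomial, so (R1) gives
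\[
\E[\sigma'(w^\top x')\mid w,s']\approx S_\mu\Big(\sum_i\sqrt{\rho_i}\,Z_is_i'\Big).
\]
Substituting this in~\eqref{eq:mean} proves the lemma.
\end{proof}

\subsection{Second layer's training}
The dimension $d$ plays no role in the next two lemmas. Their constants depend only on $N,f,\sigma$ and the box $\cB$.

\begin{lemma}[Separation]\label{lem:sep}
There is $\Delta>0$ such that, for each $(\rho,\mu)\in\cB$, some $z$ with $\|z\|_2\le1$ satisfies
\[
|u_z(s)-u_z(t)|\ge\Delta\qquad\text{whenever }f(s)\ne0\text{ and }t\ne s .
\]
\end{lemma}

\begin{proof}
Fix $(\rho,\mu)$ and such a pair $s,t$. With $g(s')=f(s')\big(\langle s',s\rangle_\rho-\langle s',t\rangle_\rho\big)$, we have
\begin{equation}\label{eq:diff}
u_z(s)-u_z(t)=\E_{s'}\Big[g(s')\,S_\mu\Big(\sum_i\sqrt{\rho_i}\,z_is_i'\Big)\Big].
\end{equation}
Since $g(s)=2f(s)\sum_{i:s_i\ne t_i}\rho_i\ne0$, some Fourier coefficient $\hat g(I)=\E_{s'}[g(s')\prod_{i\in I}s_i']$ is nonzero.

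Let $\ell$ be the largest exponent in $\sigma'$ that has the parity of $|I|$. By~\eqref{eq:parity}, it exists and $\ell\ge|I|$. Gaussian smoothing changes a monomial only by lower terms of the same parity, so $S_\mu$ also has a nonzero term of degree $\ell$. As $\ell-|I|$ is even, the coefficient of $z_1^{\ell-|I|}\prod_{i\in I}z_i$ in~\eqref{eq:diff} is a nonzero multiple of $\hat g(I)$. Thus~\eqref{eq:diff} is a nonzero polynomial in $z$.

The product of these polynomials over all the pairs is nonzero, so it does not vanish on the whole unit ball. Therefore $\max_{\|z\|_2\le1}\min_{(s,t)}|u_z(s)-u_z(t)|>0$. This quantity is continuous in $(\rho,\mu)$, and we let $\Delta$ be its minimum over $\cB$.
\end{proof}

\begin{lemma}[Certificate]\label{lem:cert}
Let $M=2^N$. There is $R<\infty$ such that, for each $(\rho,\mu)\in\cB$, with probability at least $1/2$ we can write
\[
f=\sum_{h=1}^Ma_h^\star\,\phi_{\omega_h}\qquad\text{with }\|a^\star\|_2\le R .
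\]
\end{lemma}

\begin{proof}
In this proof, ``bounded'' means bounded uniformly over $\cB$.

\emph{Deterministic features.} Take $z$ from Lemma~\ref{lem:sep} and set
\[
q(X)=\sum_{s:f(s)\ne0}f(s)\prod_{t\ne s}\frac{X-u_z(t)}{u_z(s)-u_z(t)} .
\]
This polynomial has bounded coefficients and degree less than $M\le P$, and $q(u_z(s))=f(s)$ for every $s$. By the Vandermonde determinant, the powers $(X+k)^P$, $0\le k\le P$, form a basis of the polynomials of degree at most $P$. Expanding $q$ in this basis gives
\begin{equation}\label{eq:det-features}
f=\sum_{k=0}^Pq_k\,\phi_{(z,k)}\qquad\text{with bounded }q_k .
\end{equation}

\emph{Random features.} Let $V$ be the span of all $\phi_\omega$, $\omega\in\bR^{N+1}$, and let $r=\dim V$, so $1\le r\le M$. Using coordinates in any basis of $V$, put
\[
D(\omega_1,\dots,\omega_M)=\det(\phi_{\omega_1},\dots,\phi_{\omega_r}).
\]
This is a polynomial of degree at most $MP^2$. It is nonzero because some $r$ features form a basis of $V$. Rescale it so that its coefficient vector has norm one.

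Let $\Omega=(\omega_1,\dots,\omega_M)$ be the random parameters. There is $\kappa>0$ such that $\pr(|D(\Omega)|\ge\kappa)\ge3/4$ for \emph{every} polynomial $D$ of norm one and degree at most $MP^2$. Otherwise there are such polynomials $D_j$ with $\pr(|D_j(\Omega)|<1/j)>1/4$, and along a subsequence $D_j\to D_\infty\ne0$. With probability at least $1/4$, infinitely many of the events in this subsequence occur, and then $D_\infty(\Omega)=0$. This is impossible, because $\Omega$ has a density.

Hence, with probability at least $1/2$, we have $|D(\Omega)|\ge\kappa$ and $\Omega$ lies in a fixed ball. On this event Cramer's rule gives
\[
\phi_{(z,k)}=\sum_{h=1}^r\frac{D\big(\Omega\text{ with }\omega_h\text{ replaced by }(z,k)\big)}{D(\Omega)}\;\phi_{\omega_h},\qquad0\le k\le P .
\]
The numerators are bounded, since $D$ has norm one and its arguments are bounded. Substituting in~\eqref{eq:det-features} proves the lemma.
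\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give the functions on the cube the inner product $\langle g,g'\rangle=\E_s[g(s)g'(s)]$, with norm $\|\cdot\|$. Define $\Phi\alpha=\sum_{h=1}^n\alpha_h\phi_{\omega_h}$ for $\alpha\in\bR^n$, and let $K=\Phi\Phi^*$.

\emph{The limit of the second phase.} Rescale the features and the output weights by
\[
H_h(x)=\frac{\sigma\big((w_h^1)^\top x+b_h\big)}{c_P\lambda^P},\qquad\alpha^t=c_P\lambda^Pa^t .
\]
After $t$ steps the network computes $(\alpha^t)^\top H(x)$. By~\eqref{eq:scaling}, $\alpha^0\to0$, and a step on the batch $(x^k,y^k)_{k\le B}$ reads
\[
\alpha^{t+1}=\alpha^t+\eta\Big(\frac1B\sum_ky^kH(x^k)-\Big[\frac1B\sum_kH(x^k)H(x^k)^\top\Big]\alpha^t\Big).
\]
Since $\lambda\to\infty$, Lemma~\ref{lem:limit} and (R1) give $H_h(x)\approx\phi_{\omega_h}(s)$ for a fresh input. Apply (R2), with $\cG$ consisting of the initial weights, the first batch and the biases. It shows that the two averages are $\approx\Phi^*f$ and $\approx\Phi^*\Phi$. By (R1) and induction on $t\le T_2$, we get $\alpha^t\approx\bar\alpha^t$, where
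\[
\bar\alpha^0=0,\qquad\bar\alpha^{t+1}=\bar\alpha^t+\eta\,\Phi^*(f-\Phi\bar\alpha^t).
\]
Each step multiplies the residual $f-\Phi\bar\alpha^t$ by $I-\eta K$. So on a test sample the final network satisfies
\begin{equation}\label{eq:residual}
y-\NN(x)\approx\bar f(s),\qquad\text{where }\bar f=(I-\eta K)^{T_2}f .
\end{equation}
Squaring and integrating over the test sample shows that $\E_{x,y}(y-\NN(x))^2-\|\bar f\|^2\to0$ in probability. It therefore suffices to prove that, for every $d$, we have $\|\bar f\|^2\le\delta^2/2$ with probability at least $1-2\epsilon$.

\emph{The limiting residual.} The network contains $\lceil\log_2(1/\epsilon)\rceil$ disjoint blocks of $2^N$ neurons, and their parameters $\omega_h$ are independent. With probability at least $1-\epsilon$, the event of Lemma~\ref{lem:cert} holds for some block. Then $f=\Phi a^\star$ with $\|a^\star\|_2\le R$.

Also with probability at least $1-\epsilon$, all $Z_{h,i}^2$ are at most $2\log(2nN/\epsilon)$. Each $\phi_\omega(s)$ is a polynomial in $\omega$ of degree at most $P^2$ with bounded coefficients. So on this event, if $C$ is large enough,
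\[
\|K\|_{\rm op}\le\sum_{h=1}^n\|\phi_{\omega_h}\|^2\le Cn\,(\log(n/\epsilon))^{P^2}\le1/\eta .
\]
Take also $C\ge R^2$. On both events, the singular value decomposition of $\Phi$ gives
\[
\|\bar f\|^2=\big\|(I-\eta K)^{T_2}\Phi a^\star\big\|^2
\le R^2\max_{0\le\nu\le1/\eta}\nu(1-\eta\nu)^{2T_2}
\le\frac{R^2}{2\eta T_2}\le\frac{\delta^2}2 .\qedhere
\]
\end{proof}

\section{Deferred Proofs}
The two examples below explain the form of our statement and are not used in its proof. In both, $N=1$, $f(s)=s$ and $\xi_j\sim\cN(1,1)$, so that $v_{\min}=\vs=d$ and $\rho_1=\mu=1$. Both activations satisfy Assumption~\ref{ass:act}.

\paragraph{The two learning rates.}
The projections in~\cite{CM26} have size $\gamma_1\tau v_{\min}$, but the rate $\gamma_2^\circ$ is computed as if they had size $v_{\min}$. With $\gamma_1=\gamma_1^\circ$, the second phase then barely moves. The ranges of $\tau$ and $A$ below include those used in that paper.

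\begin{proposition}\label{prop:rates}
Let $\sigma(t)=(1+t)^2$, so that $P=2$. Fix $n$ and $T_2$, and suppose that $\gamma_1=O(d^{-1/2})$, $\gamma_2=O(d^{-4})$, $0<\tau\le1$ and $A=o(d)$. Then, for any batch sizes, $\pr\big(\E_{x,y}|y-\NN(x)|\le1/4\big)\to0$ as $d\to\infty$.
\end{proposition}

\begin{proof}
Put $L=\sqrt d+A=o(d)$. We have $\lambda=O(\sqrt d)$, and the summands in~\eqref{eq:step} are bounded in every $L^p$. So the features $\sigma((w_h^1)^\top x+b_h)$ are $O(L^2)$ in every $L^p$. Each step of the second phase thus has the form $a\mapsto(I-E)a+e$, where
\[
\|E\|_{\rm op}=O_\pr(\gamma_2L^4)=o_\pr(1),\qquad\|e\|_2=O_\pr(\gamma_2L^2)=o_\pr(L^{-2}).
\]
After $T_2$ steps, $a_h=\tau(1+o_\pr(1))+o_\pr(L^{-2})$. The features are nonnegative, so $\pr(\NN(x)<-1/4)\to0$ for a test input. Since $y=-1$ with probability $1/2$, the test error is at least $3/8-o_\pr(1)$.
\end{proof}

\paragraph{The dependence on $\epsilon$.}
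For width $n=O(\log(1/\epsilon))$ and failure probability $\mathrm{poly}(\epsilon)$, the next bound forces $T_2=\Omega(\log^5(1/\epsilon))$ as $\epsilon\to0$.

\begin{proposition}\label{prop:eps}
Let $\sigma(t)=t^2+t^3$. Fix any $n,\eta,T_2$ and $p\le1/4$, and assume~\eqref{eq:scaling}. Suppose that $\E_{x,y}|y-\NN(x)|\le1/4$ with probability at least $1-p$ along a sequence with $d,B\to\infty$. Then $nT_2\ge c'\log^6(1/p)$ for an absolute constant $c'>0$.
\end{proposition}

\begin{proof}
The limit~\eqref{eq:residual} holds for any fixed $n,\eta,T_2$, and here the law of $\bar f$ does not depend on $d$. So with probability at least $1-p$ we have $\E_s|\bar f(s)|\le1/4$, which on two points implies $\|\bar f\|<1/2$.

Let $Q=\langle f,Kf\rangle=\sum_h\langle f,\phi_{\omega_h}\rangle^2$. As $\|f\|=1$, Jensen's inequality in an eigenbasis of $K$ gives $\|\bar f\|\ge|1-\eta Q|^{T_2}$. Hence
\[
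\pr\big(1/(2T_2)<\eta Q<2\big)\ge1-p .
\]
By Markov's inequality, $Q\le C'n$ with probability at least $1/2$, for an absolute constant $C'$. The two events intersect, so $\eta>1/(2C'nT_2)$.

In this example $u_z(s)=Us$ with $U=3(z^2+1)$, so $\langle f,\phi_{(z,\beta)}\rangle=U^3+3U\beta^2\ge z^6$. It follows that
\[
p\ge\pr(\eta Q\ge2)\ge\pr\big(Z_1^{12}\ge4C'nT_2\big)\ge\exp\big(-C''(nT_2)^{1/6}\big)
\]
for an absolute constant $C''$, which is the claim.
\end{proof}

\end{document}
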